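# Iterated Kernel Density Estimation With Uncertain Population Membership: Convergence and Exact Worst-Case Rates

Claude

*Autonomous unpublished manuscript*

We study the iteration that Ma, Hart, and Carroll proposed for obtaining nonnegative density estimates when only the probabilities of population membership are known. We use a nonnegative, compactly supported kernel and a common bandwidth. For two populations with distinct membership probabilities in (0, 1), we prove that the iteration converges to the same limit from every positive start. For any number of populations, we find the exact worst-case order of mean integrated squared error for a class of fixed points that contains all such limits. Suppose that the densities are compactly supported with Hölder smoothness $\beta\ge2$, and that the membership probabilities are bounded away from 0 with a nonsingular second moment matrix. With the best bandwidth, the order is $n^{-4\beta/(5\beta+2)}$ for $\beta\le10/3$ and $n^{-5/7}$ for larger $\beta$. The iteration therefore falls short of the $n^{-4/5}$ rate of the least squares estimator at every such smoothness, whatever bandwidth selector is used.

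KEY WORDS: Bandwidth; Fixed point; Mixture with varying concentrations; Nonnegativity; Smoothed EM algorithm.

## 1. INTRODUCTION

Consider independent pairs $(S_i,\mathbf Q_i)$, $i=1,\dots,n$, where $S_i$ is drawn from one of $P$ populations with densities $\mathbf f=(f_1,\dots,f_P)^{\mathrm T}$. The population label is lost, but the vector $\mathbf Q_i$ of label probabilities is recorded. Given $\mathbf Q_i=\mathbf q_i=(q_{i1},\dots,q_{iP})^{\mathrm T}$, the density of $S_i$ is $\mathbf q_i^{\mathrm T}\mathbf f$. Such data arise when groups are defined by a mismeasured dietary intake or an imputed genotype. The model is also known as a mixture with varying concentrations (Maiboroda and Sugakova 2012).

Ma, Hart, and Carroll (2011) estimated $\mathbf f$ by kernel weighted least squares. Their estimator has mean integrated squared error (MISE) of the usual order $n^{-4/5}$, but it can be negative. In their final section they sketched a remedy: compute posterior membership probabilities from the current estimates, use them as weights in new kernel estimates, and repeat until convergence. Every iterate is then a vector of densities. The price they mention is computational. We ask whether there is also a statistical price, and how large it is.

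Yu, Li, and Qin (2014) noted that the properties of this iteration were unknown. Following Levine, Hunter, and Chauveau (2011), they replaced it with an algorithm that uses a nonlinear smoother and increases a smoothed likelihood. For that estimator they bounded the $L_1$ error by $O_p(h^{1/2}+n^{-1/2+\vartheta}h^{-1/2})$, for bandwidth $h$ and any $\vartheta>0$. See Du Roy de Chaumaray, Levine, and Marbac (2025) for rates in related models.

The original iteration has no known objective function. It is a smoothed EM algorithm in the sense of Silverman et al. (1990), and a relative of the method of Benaglia, Chauveau, and Hunter (2009). For smoothed EM, there are results on existence of fixed points (Crucinio, Doucet, and Johansen 2023) and on convergence at large bandwidths (Fan, Stafford, and Brown 2011). Robin et al. (2007) proved convergence of a two-component version in which one density is known. We know of no risk bound for the iteration considered here.

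We give two answers, both for a nonnegative, compactly supported kernel and a common bandwidth. First, for $P=2$ the iteration converges for every sample whose membership probabilities are distinct and in $(0,1)$. Second, for any $P$, its limits lose a power of $n$ in worst-case MISE, and we identify that power. This holds for compactly supported densities of smoothness at least 2, and nonsingular designs with probabilities bounded away from 0. The rate is $n^{-2/3}$ at smoothness 2. It improves up to smoothness $10/3$, although the kernel is only of second order, and then stays at $n^{-5/7}$. We do not prove convergence for $P\ge3$. There our rates apply to a nonempty class of fixed points that contains every limit from a positive start.

Section 2 defines the estimator and treats convergence. Section 3 gives matching upper and lower bounds on its error, and Section 4 discusses their scope. Conditions and proofs are in the Appendix.

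## 2. ESTIMATION

### 2.1 The Iteration

Let $K$ satisfy condition C1 of the Appendix, as the quartic kernel does, and put $K_h(s)=K(s/h)/h$. Assume that all $q_{ij}>0$. Given current estimates $\mathbf u=(u_1,\dots,u_P)^{\mathrm T}$, the update $\mathcal T\mathbf u$ is defined by

$$
a_{ij}=\frac{q_{ij}u_j(S_i)}{\mathbf q_i^{\mathrm T}\mathbf u(S_i)},\qquad m_j=\frac1n\sum_{i=1}^na_{ij},\qquad(\mathcal T\mathbf u)_j(s)=\frac1{nm_j}\sum_{i=1}^na_{ij}K_h(s-S_i).\tag{1}
$$

A start is *positive* if $u_j(S_i)>0$ for all $i$ and $j$. Since $K(0)>0$, the update preserves this property. With $\widehat p(s)=n^{-1}\sum_iK_h(s-S_i)$ denoting the pooled kernel estimator, we have

$$
\sum_jm_j=1,\qquad\sum_jm_j(\mathcal T\mathbf u)_j=\widehat p.\tag{2}
$$

### 2.2 Admissible Fixed Points

Split the ordered observations into *clusters* at every gap of length at least $h$. Let $\mathbf B_j(\mathbf u)$ be the $n\times n$ matrix with $(l,i)$ entry

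$$
K_h(S_l-S_i)\,q_{ij}\big/\{n\,\mathbf q_i^{\mathrm T}\mathbf u(S_i)\}.
$$

It has one irreducible diagonal block for each cluster. At a fixed point of $\mathcal T$, the vector $\{u_j(S_i)\}_{i=1}^n$ is an eigenvector of $\mathbf B_j$ with eigenvalue $m_j$. Thus on each cluster, $u_j$ is positive at all of the observations or at none.

Zeros are never undone by (1), so they can create spurious fixed points. We call a fixed point *admissible* if, for every $j$, the spectral radius of $\mathbf B_j$ equals $m_j$. A fixed point that is positive at the observations is admissible.

**Proposition 1.** Assume C1 and that all $q_{ij}>0$. For every $h>0$ an admissible fixed point exists. If the iteration converges from a positive start, then its limit is an admissible fixed point.

We write $\widehat{\mathbf f}_h$ for any measurable choice of admissible fixed point.

### 2.3 Two Populations

**Theorem 1.** Assume C1. Let $P=2$ and $n\ge2$, and let $q_{11},\dots,q_{n1}$ be distinct numbers in $(0,1)$. For all $S_1,\dots,S_n$ and every $h>0$, there is exactly one admissible fixed point. The iterates converge to it uniformly from every positive start.

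No model is assumed in Theorem 1. If $\mathbf Q$ has a continuous distribution, as in Ma, Hart, and Carroll (2011), the probabilities are distinct almost surely.

Without the divisors $m_j$, the recursion for $u_1/u_2$ would be a two-allele migration–selection recursion, which is order preserving (see Bürger 2014). The divisors destroy that property. They act only as a common shift of $\log(u_1/u_2)$, however, so a seminorm of Hilbert's type still controls the iterates. This device comes from nonlinear Perron–Frobenius theory (Lemmens and Nussbaum 2012).

## 3. ASYMPTOTIC PROPERTIES

Let $\mathcal F(\beta,L)$ be the Hölder class in condition C3, and define

$$
\mathrm{ISE}(\mathbf u)=\sum_{j=1}^P\int(u_j-f_j)^2,\qquad\gamma=\min\left(\frac{4\beta}{\beta+2},\ \frac52\right).
$$

**Theorem 2.** Under conditions C1–C3, there is a constant $C$ such that, whenever $n\ge2$ and $(\log n)^3/n\le h\le1$,

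$$
\sup_{\mathbf f\in\mathcal F(\beta,L)}E\{\mathrm{ISE}(\widehat{\mathbf f}_h)\}\le C\{h^\gamma+(nh)^{-1}\}.
$$

The next result shows that the exponent $\gamma$ cannot be improved, even by an oracle who chooses $h$ after seeing both the data and $\mathbf f$.

**Theorem 3.** Assume C1 and C2, let $\beta\ge2$, and let $L\ge L_0$ for a suitable $L_0=L_0(\beta)$. For each $\epsilon>0$ there is $c>0$ with the following property. For all large $n$ there is $\mathbf f\in\mathcal F(\beta,L)$ such that, with probability at least $1-\epsilon$,

$$
\mathrm{ISE}(\mathbf u)\ge c\,n^{-\gamma/(\gamma+1)}
$$

simultaneously for all $h>0$ and all admissible fixed points $\mathbf u$. If $\beta\ge10/3$, one infinitely differentiable $\mathbf f$ serves for all $n$ and $\epsilon$.

**Corollary 1.** Under C1–C3 with $L\ge L_0$,

$$
\inf_{\widehat h}\ \sup_{\mathbf f\in\mathcal F(\beta,L)}E\{\mathrm{ISE}(\widehat{\mathbf f}_{\widehat h})\}\asymp
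\begin{cases}n^{-4\beta/(5\beta+2)},&2\le\beta\le10/3,\\ n^{-5/7},&\beta\ge10/3,\end{cases}
$$

where the infimum is over all bandwidth selectors. The choice $h=n^{-1/(\gamma+1)}$ attains this order.

*Remark 1.* With constant weights, the least squares estimator of Ma, Hart, and Carroll (2011) has conditional MISE of order $h^4+(nh)^{-1}$ throughout $\mathcal F(2,L)$. On that class the iteration replaces $n^{-4/5}$ by $n^{-2/3}$, the rate of a histogram.

*Remark 2.* The following heuristic explains the exponents, but is not used in the proofs. Where $f_1$ is much smaller than the other densities, a formal expansion of (1) without noise gives $h^2u_1''\approx\text{const}\cdot u_1(u_1-f_1)$. The effective bandwidth is thus $h/f_1^{1/2}$, as in the square root law of Abramson (1982). Ripples of width $\ell$ and height $\ell^\beta$ are flattened once $\ell^{\beta+2}\le h^2$, which costs $h^{4\beta/(\beta+2)}$. A single quadratic zero is filled to height $h$ over a width $h^{1/2}$, which costs $h^{5/2}$. Theorem 2 says that no other configuration is worse.

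*Remark 3.* The rate-optimal bandwidth lies between $n^{-1/3}$ and $n^{-2/7}$. It is of smaller order than the $n^{-1/5}$ appropriate for least squares.

## 4. DISCUSSION

Nonnegativity itself is not responsible for the slower rate. The $L_2$ projection of the least squares estimate onto the set of densities is nonnegative, integrates to 1, and has no larger ISE (Gajek 1986; Glad, Hjort, and Ushakov 2003). By Corollary 1, this simple correction beats the iteration by a power of $n$ in the worst case. The lower bound comes from places where one density is much smaller than another. It does not say that the iteration is inferior when all of the densities are comparable.

Some restriction on $\mathbf Q$ is needed for Theorem 3, because with known labels one step of (1) returns the ordinary kernel estimators. We have not determined how far the bound $Q_j\ge q_0$ can be relaxed. We also have not treated separate bandwidths for the populations, unbounded supports, or the behavior of any nonconvergent orbits when $P\ge3$.

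## APPENDIX

### A.0 List of Regularity Conditions

C1. $K$ is a symmetric, Lipschitz probability density that is positive on $(-1,1)$ and zero elsewhere.

C2. The pairs $(S_i,\mathbf Q_i)$ are independent copies of $(S,\mathbf Q)$, and $S$ has density $\mathbf Q^{\mathrm T}\mathbf f$ given $\mathbf Q$. The distribution of $\mathbf Q$ and the number $P\ge2$ are fixed, $E(\mathbf Q\mathbf Q^{\mathrm T})$ is nonsingular, and $\min_jQ_j\ge q_0>0$ almost surely.

C3. $\mathbf f\in\mathcal F(\beta,L)$ with $\beta\ge2$. This means that each $f_j$ is a density vanishing outside $[0,1]$, has $k=\lceil\beta\rceil-1$ derivatives on $\mathbb R$, and satisfies $|f_j^{(k)}(s)-f_j^{(k)}(t)|\le L|s-t|^{\beta-k}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In Section A.2 they may depend on the data and on $h$. In Sections A.3–A.5 they depend only on $K$, $\beta$, $L$, and the distribution of $\mathbf Q$, unless stated otherwise.

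### A.1 Proof of Proposition 1

Let $\mathcal U$ be the set of $\mathbf u$ whose components are convex combinations of the functions $K_h(\cdot-S_i)$ and satisfy $\sum_ju_j\ge\widehat p$. This set is compact, convex, and finite dimensional. By (2), $\mathcal T$ maps it continuously into itself.

For $\delta>0$, Brouwer's theorem gives $\mathbf u\in\mathcal U$ with $\mathbf u=\mathcal T(\mathbf u+\delta\mathbf 1)$. The positive vector $\mathbf z=\{u_j(S_i)+\delta\}_i$ satisfies $\mathbf B_j\mathbf z\le m_j\mathbf z$, where $\mathbf B_j$ and $m_j$ are evaluated at $\mathbf u+\delta\mathbf 1$. So the spectral radius of $\mathbf B_j$ is at most $m_j$. Any limit point as $\delta\to0$ is an admissible fixed point.

Now suppose that the iterates converge from a positive start. The limit is a fixed point by continuity. Suppose that its matrix $\mathbf B_j$ has spectral radius greater than $m_j$, with nonnegative left Perron vector $\mathbf z$. The matrices along the orbit have the same zero pattern and converge to $\mathbf B_j$. Hence $\sum_iz_iu_j(S_i)$ eventually grows geometrically along the orbit, which is impossible. ∎

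### A.2 Proof of Theorem 1

**Coordinates.** Put $x_i=\log\{u_1(S_i)/u_2(S_i)\}\in[-\infty,\infty]$ and $\theta_i=\operatorname{logit}q_{i1}$. Then $a_{i1}=a_i(x)=\operatorname{logit}^{-1}(x_i+\theta_i)$, and (1) becomes

$$
x_l'=T_l(x)-T_0(x),\qquad T_l(x)=\operatorname{logit}\sum_ip_{li}a_i(x),
$$

where $p_{0i}=1/n$ and $p_{li}=K_h(S_l-S_i)/\{n\widehat p(S_l)\}$ for $l\ge1$. This map is continuous on the compact image of $\mathcal U$, and $T_0$ is finite there.

Each $T_l$ is increasing. If $\bar a\in(0,1)$ and $v$ are the mean and variance of $a_i(x+b)$ under the weights $p_{li}$, then

$$
\frac d{db}T_l(x+b)=1-\frac v{\bar a(1-\bar a)}\le1.\tag{A.1}
$$

Fix an admissible fixed point $x^*$, and put $\theta^*=T_0(x^*)$. The $a_i(x^*)$ are not all equal. Otherwise $u_1=u_2$, and so $a_i(x^*)=q_{i1}$, which are distinct. Let $N_-$, $N_0$, and $N_+$ be the sets of indices where $x^*$ is $-\infty$, finite, and $+\infty$. Each is a union of clusters.

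**Barriers.** On a cluster in $N_-$ we have $m_2u_2=\widehat p$ at the observations. The corresponding block of $\mathbf B_1$ is therefore similar to $m_2(p_{li}e^{\theta_i})$. By admissibility, the Perron root of $(p_{li}e^{\theta_i})$ is at most $m_1/m_2=e^{\theta^*}$. Write its Perron vector as $(e^{y_i})$. Strict convexity of $a/(1-a)$ gives, for all real $b$,

$$
T_l(y+b)\le\log\sum_ip_{li}e^{y_i+b+\theta_i}\le y_l+b+\theta^*.\tag{A.2}
$$

Exchanging the populations gives a vector $y$ on $N_+$ with $T_l(y+b)\ge y_l+b+\theta^*$.

For large $r$, obtain $x^+$ from $x^*$ by replacing its entries on $N_-$ with $y-r$. Obtain $x^-$ by replacing its entries on $N_+$ with $y+r$. Let $b^+(x)$ and $b^-(x)$ be the least numbers in $[0,\infty]$ such that $x^--b^-\le x\le x^++b^+$. Put

$$
V=b^++b^-,\qquad\delta(x)=T_0(x)-\theta^*.
$$

By (A.1) and (A.2),

$$
b^+(x')\le\max\{b^+(x)-\delta(x),0\},\qquad b^-(x')\le\max\{b^-(x)+\delta(x),0\}.\tag{A.3}
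$$

Call $x$ *regular* if $-b^-(x)<\delta(x)<b^+(x)$. At a regular point, $V(x')\le V(x)$.

**Irregular points are close to $x^*$.** By symmetry, suppose that $\delta(x)\ge b^+=b^+(x)$. Then $\theta^*\le T_0(x^++b^+)-b^+$. By (A.1), $T_0(x^++b)-b$ is nonincreasing in $b$. Since the $a_i(x^*)$ are not all equal, it is at most $\theta^*-cb+Ce^{-r}$ for $0\le b\le1$. Hence $b^+\le Ce^{-r}$ for large $r$.

It follows that $a_i(x)\le a_i(x^*)+Ce^{-r}$ for all $i$. Also $\sum_ia_i(x)\ge\sum_ia_i(x^*)$, because $\delta(x)\ge0$. Therefore

$$
\max_i|a_i(x)-a_i(x^*)|\le Ce^{-r}.\tag{A.4}
$$

By (A.3) and (A.4), both $V(x)$ and $V(x')$ are less than a constant $C_0$ that does not depend on $r$.

**No two-sided orbit of regular points has constant finite $V$.** On such an orbit $(x^k)_{k\in\mathbb Z}$, equality holds in (A.3), and $b_k^\pm=b^\pm(x^k)>0$. Choose $l\in N_0\cup N_-$ with $x_l^0=x_l^++b_0^+$. For $k=-1$, equality must hold throughout

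$$
T_l(x^k)\le T_l(x^++b_k^+)\le x_l^++b_k^++\theta^*.\tag{A.5}
$$

The first equality forces $x_i^k=x_i^++b_k^+$ whenever $p_{li}>0$, and this includes $i=l$. Continuing backward, for all sufficiently negative $k$ we have $x^k=x^++b_k^+$ on the whole cluster of $l$, with equality in (A.5) at each of its indices.

By (A.1) or (A.2), the second equality forces $x^++\theta$ to be constant on the cluster. Then $x^{k+1}$ is constant on the cluster, and hence so are $x^+$ and $\theta$. The $\theta_i$ are distinct, so the cluster is $\{l\}$. Now $T_l(x)=x_l+\theta_l$, and (A.5) gives $\theta_l=\theta^*$.

The same argument applied to $b^-$ gives $l'\in N_0\cup N_+$ with $x_{l'}^0=x_{l'}^--b_0^-$ and $\theta_{l'}=\theta^*$. Thus $l=l'\in N_0$, and $x_l^0$ lies both above and below $x_l^*$. This is a contradiction.

**Conclusion.** Let $\mathcal L$ be the limit set of an orbit with a positive start. It is compact, and each of its points lies on a two-sided orbit in $\mathcal L$. The function $V$ is continuous with values in $[0,\infty]$, and is finite at the start.

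Suppose that $V>C_0$ along the whole orbit. Then $V$ decreases, so it equals a finite constant at least $C_0$ on $\mathcal L$. Every point of $\mathcal L$ is then regular, which we have excluded. Since $V(x')\le\max\{V(x),C_0\}$, it follows that $V\le C_0$ on $\mathcal L$, for every large $r$.

Letting $r\to\infty$ shows that points of $\mathcal L$ agree with $x^*$ on $N_-\cup N_+$. On $\mathcal L$, therefore, neither $V$ nor regularity depends on $r$, and by (A.4) the only possible irregular point is $x^*$. So $V$ is nonincreasing along orbits in $\mathcal L$.

If $V>0$ at some point of $\mathcal L$, follow a backward orbit from it in $\mathcal L$. Along it $V$ tends to a finite positive limit, and its accumulation points contain a two-sided orbit of the excluded kind. Hence $\mathcal L=\{x^*\}$. The weights in (1) converge, so the densities converge uniformly. Because $x^*$ was an arbitrary admissible fixed point, it is the only one. ∎

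### A.3 Two Lemmas

Write $G=\sum_jf_j$ and $\boldsymbol\pi=E(\mathbf Q)$. Let $\mathbb P_n$ and $\mathbb P$ be the empirical and true laws of $(S,\mathbf Q)$. Under C3, $f_j$, $f_j'$, and $f_j''$ are bounded by $C$. Hence $f_j'^2\le Cf_j$, and $f_j^{1/2}$ and $G^{1/2}$ are Lipschitz (Glaeser 1963).

Since $\mathbf B_j\ge q_0\mathbf B_k$ entrywise, an admissible fixed point has $m_j\ge q_0\max_km_k$. With (2), this gives

$$
m_j\ge q_0/P,\qquad\widehat p\le\sum_ju_j\le C\widehat p.\tag{A.6}
$$

The first lemma divides the fixed point equation by $u_j$ and controls the resulting noise, however small $u_j$ may be.

**Lemma 1.** Let $0<b\le1$, $\tau>0$, and $\Omega=\{G\ge\tau\}$. There are a constant $c_0$, an event $\mathcal E$ with $\operatorname{pr}(\mathcal E^c)\le Cb^{-1}e^{-cnb\tau}$, and a variable $Z\ge0$ with $E(Z^2)\le C/(nb)$, such that the following statements hold on $\mathcal E$. They hold for every $h\in[b,1]$ with $h^2\le c_0\tau$, and for every admissible fixed point $\mathbf u$. Here $\Omega_k$ is the set of points within $kh$ of $\Omega$.

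(a) $1/2\le G(t)/G(s)\le2$ if $s\in\Omega$ and $|t-s|\le10h$. Also $\sum_ju_j\le C(G+\tau)$ everywhere, and $\sum_ju_j\asymp G$ on $\Omega_9$.

(b) On each component of $\Omega_2$ there are a positive function $v_j$ and a constant $\lambda_j\le m_j$, with $|(\log v_j)'|\le C/h$ almost everywhere. Either $v_j=u_j$ and $\lambda_j=m_j$, or $u_j=0$ and $v_j\le h^2/3$.

(c) Put $R_j(t)=E\{Q_j\mathbf Q^{\mathrm T}\mathbf f(t)/\mathbf Q^{\mathrm T}\mathbf u(t)\}$, the expectation being over $\mathbf Q$ only. For $s\in\Omega$,

$$
\lambda_j=\int K_h(s-t)\frac{v_j(t)}{v_j(s)}R_j(t)\,dt+\xi_j(s),\qquad\int_\Omega G\xi_j^2\le CZ^2.\tag{A.7}
$$

*Proof.* The first claim in (a) holds for small $c_0$, because $G^{1/2}$ is Lipschitz. Partition the line into cells $I$ of length $b/8$. Let $\mathcal E$ be the event that $\mathbb P_n(S\in I)\le2\mathbb P(S\in I)+b\tau$ for all cells, and $\mathbb P_n(S\in I)\ge\mathbb P(S\in I)/2$ for all cells on which $G\ge\tau/2$. The density of $S$ lies between $q_0G$ and $G$, so Bernstein's inequality gives the bound on $\operatorname{pr}(\mathcal E^c)$.

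On $\mathcal E$ we have $\widehat p\le C(G+\tau)$. Also, every interval of length $h/2$ in $\Omega_{10}$ has empirical mass of exact order $hG$. With (A.6), this proves (a).

For (b), let $J$ be a component of $\Omega_2$. The observations within $5h$ of $J$ belong to one cluster. Let $\lambda_j$ and $\{v_j(S_i)\}$ be the Perron root and vector of the corresponding block of $\mathbf B_j$. Take $v_j=u_j$ if $u_j$ is positive on this cluster. Otherwise $u_j=0$ on $J$, and we scale $v_j$ to be as small as required.

Admissibility gives $\lambda_j\le m_j$. Some $u_k$ is positive on the cluster, so $\lambda_j\ge q_0m_k\ge c$. Extend $v_j$ to points within $4h$ of $J$ by

$$
\lambda_jv_j(s)=\frac1n\sum_iK_h(s-S_i)\,v_j(S_i)\frac{q_{ij}}{\mathbf q_i^{\mathrm T}\mathbf u(S_i)}.\tag{A.8}
$$

By (a), the last fraction is of exact order $1/G(s)$. For $s$ within $2h$ of $J$, put

$$
\mu(s)=\{nhG(s)\}^{-1}\sum_iv_j(S_i)\,1(|S_i-s|\le h/4).
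$$

By (A.8), $v_j(t)\ge c\mu(s)$ when $|t-s|\le h/2$. Hence $\mu(t)\ge c\mu(s)$ when $|t-s|\le h/4$, and by chaining $\mu(t)\asymp\mu(s)$ when $|t-s|\le h$. Differentiating (A.8) now gives $|v_j'(s)|\le C\mu(s)/h\le Cv_j(s)/h$ on $J$.

For (c), divide (A.8) by $v_j(s)$. We obtain (A.7), where $\xi_j(s)$ is $\mathbb P_n-\mathbb P$ applied to the function

$$
(t,\mathbf q)\mapsto K_h(s-t)\frac{v_j(t)}{v_j(s)}\frac{q_j}{\mathbf q^{\mathrm T}\mathbf u(t)}.
$$

Put $G_I=\sup_IG$. By (a) and (b), on a cell $I$ meeting $[s-h,s+h]$ this function equals $(hG_I)^{-1}\psi_0(t)q_j/\mathbf q^{\mathrm T}\boldsymbol\psi(t)$. Here $\psi_0,\dots,\psi_P$ take values in $[0,C]$, are $(C/b)$-Lipschitz, and satisfy $\sum_{k\ge1}\psi_k\ge c$.

Let $Z_I$ be the supremum of $|(\mathbb P_n-\mathbb P)(1_I\psi_0q_j/\mathbf q^{\mathrm T}\boldsymbol\psi)|$ over all such functions and all $j$. This class has envelope $C1_I$, and its $\epsilon$-entropy in the supremum norm is at most $C/\epsilon$. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L_2$ norm of the supremum of an empirical process by a constant times the product of the uniform entropy integral and the $L_2$ norm of the envelope. It gives $E(Z_I^2)\le CbG_I/n$.

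Set $\zeta=Z_I/(bG_I^{1/2})$ on cells with $G_I>0$, and $\zeta=0$ elsewhere. Put $Z^2=\int\zeta^2$. There are $O(1/b)$ such cells, so $E(Z^2)\le C/(nb)$. Finally,

$$
G(s)^{1/2}|\xi_j(s)|\le Ch^{-1}\int_{|t-s|\le2h}\zeta(t)\,dt,
$$

and Young's inequality completes the proof. ∎

The second lemma is the source of the exponent $\gamma$. Its proof uses a local rescaling of nonnegative functions in the manner of Fefferman and Phong (1978).

**Lemma 2.** Let $f$ be one of $f_1,\dots,f_P,G$, and let $h\le1$. With $0/0=0$, define

$$
M_f(s)=\operatorname*{ess\,sup}_{|t-s|\le h}\{|f''(t)|+f'(t)^2/f(t)\}.
$$

For every measurable $y$ with values in $[0,1]$ and every $\delta\in(0,1]$,

$$
h^2\int M_f\,y\le\delta\int f^2y^2+C\delta^{-1}h^\gamma.\tag{A.9}
$$

*Proof.* Put $A=\min(h^2M_f,\,h^4M_f^2/f^2)$, taking $A=h^2M_f$ where $f=0$. Pointwise, $h^2M_fy\le\delta f^2y^2+A/\delta$. So it suffices to show that $\int A\le Ch^\gamma$.

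The function $M_f$ is bounded and supported in $[-1,2]$. This settles the case $\beta=2$, and the case of $h$ bounded away from 0. The classes are nested up to the value of $L$, so we may assume that $2<\beta\le10/3$. We may also assume that $h\le\ell/2$, where $\ell=h^{2/(\beta+2)}$. Note that $h^\gamma=\ell^{2\beta}$.

For $s\in[-1,2]$, put

$$
r=\max\{f(s)^{1/\beta},\ |f''(s)|^{1/(\beta-2)},\ \ell\},\qquad F(x)=r^{-\beta}f(s+rx).
$$

Then $F\ge0$ has the same Hölder constant as $f$, and $F(0)\le1$ and $|F''(0)|\le1$. Nonnegativity at $x$ and $-x$ bounds the odd part of the Taylor polynomial of $F$ on $[-2,2]$. Thus $F'(0)$ is bounded, as is $F'''(0)$ when $\beta>3$.

Consequently $F$, $F'$, and $F''$ are bounded by $C$ on $[-2,2]$, and $F''$ has a fixed modulus of continuity there. For $|x|\le1$, Taylor's inequality at the point $x-F'(x)/C$ gives $F'(x)^2\le2CF(x)$. Hence $M_f\le Cr^{\beta-2}$ on $J_s=(s-\kappa r,s+\kappa r)$, where $\kappa\le1/2$ is a small constant.

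If $r=\ell$, then $\int_{J_s}A\le Ch^2\ell^{\beta-2}|J_s|=Ch^\gamma|J_s|$.

If $r>\ell$, then $F(0)=1$ or $F''(0)=\pm1$. For small $\kappa$, one of the inequalities $F\ge1/2$, $F''\ge1/2$, or $F''\le-1/2$ holds throughout $[-2\kappa,2\kappa]$. In each case, $F(x)\ge(x-x_0)^2/4$ on $[-\kappa,\kappa]$ for some $x_0$. In the second case take $x_0$ to minimize $F$ on $[-\kappa,\kappa]$. In the others take $x_0=0$, using $F(\pm2\kappa)\ge0$ in the third. Therefore

$$
\int_{J_s}A\le C\int_{\mathbb R}\min(h^2r^{\beta-2},h^4t^{-4})\,dt\le Cr\,h^{5/2}r^{(3\beta-10)/4}\le Ch^\gamma|J_s|.
$$

The last step uses $\beta\le10/3$ and $r\ge\ell$.

Cover $[-1,2]$ by finitely many $J_s$, with each point in at most two of them. Their total length is bounded, and the result follows. ∎

### A.4 Proof of Theorem 2

We divide the equation by the solution and test it against the error, as Brezis and Oswald (1986) did for sublinear elliptic equations.

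**Reductions.** Write $\mathbf u=\widehat{\mathbf f}_h$ and $\tau=h^{\gamma/2}+(nh)^{-1/2}$. We must show that $E(\mathrm{ISE})\le C\tau^2$. By (A.6), $E(\mathrm{ISE})\le C\{1+(nh)^{-1}\}$, so we may assume that $\tau$ is small. Since $h^2\le\tau^{8/5}$, Lemma 1 applies with $b=h$.

We always have $\mathrm{ISE}\le C/h$, and $nh\tau\ge(\log n)^{3/2}$. Thus $\mathcal E^c$ contributes at most $C/n$ to the expectation. From now on we work on $\mathcal E$.

Put $\widetilde f_j=f_j+h^2$ and $\mathbf d=\widetilde{\mathbf f}-\mathbf u$. Redefine $R_j$ with $\widetilde{\mathbf f}$ in place of $\mathbf f$. This changes $\xi_j$ by at most $Ch^2/G$. Since $h^4/\tau\le\tau^2$, (A.7) remains valid with $Z$ replaced by $Y=Z+\tau$.

Let $\chi$ be a fixed smooth nondecreasing function, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define

$$
\eta=\chi(G/\tau),\qquad\omega=\eta^2,\qquad\bar\omega=K_h*\omega,\qquad X^2=\int\bar\omega|\mathbf d|^2/G.
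$$

Wherever $\omega<1$ or $\bar\omega<1$, we have $G\le4\tau$, so all $u_j$ and $\widetilde f_j$ are at most $C\tau$. The $u_j$ and $f_j$ vanish outside $[-1,2]$. Hence

$$
\mathrm{ISE}+\int_{-1}^2|\mathbf d|^2\le C(X^2+\tau^2),\tag{A.10}
$$

and each of $\int\omega u_j$, $\int\bar\omega u_j$, and $\int\omega\widetilde f_j$ equals $1+O(\tau)$.

To measure the cost of the cutoff, put

$$
H(s)=|\bar\omega(s)-\omega(s)|+\sup_{|t-s|\le h}\{\eta(t)-\eta(s)\}^2.
$$

It vanishes outside $W=\{\tau/2\le G\le4\tau\}$. The chain rule gives $H\le Ch^2M_G/\tau$. By (A.9) with $y=1_W$,

$$
\tau\int H\le C\tau^2.\tag{A.11}
$$

**Pointwise inequalities.** On $\Omega_1$, both $g=\mathbf Q^{\mathrm T}\widetilde{\mathbf f}$ and $\widehat g=\mathbf Q^{\mathrm T}\mathbf u$ are of exact order $G$. Put $z_j=\log(R_j/\pi_j)$. Since $R_j=E(Q_jg/\widehat g)$,

$$
\sum_ju_jR_j=\boldsymbol\pi^{\mathrm T}\widetilde{\mathbf f},\qquad|z_j|+|R_j-\pi_j|\le C|\mathbf d|/G\le C.\tag{A.12}
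$$

Apply Jensen's inequality with weights $Q_j/\pi_j$. Then use $g\log(g/\widehat g)\ge g-\widehat g+c(g-\widehat g)^2/G$ and the nonsingularity in C2. This gives

$$
\sum_j\pi_j\widetilde f_jz_j\ge E\{g\log(g/\widehat g)\}\ge\boldsymbol\pi^{\mathrm T}\mathbf d+c_1|\mathbf d|^2/G.\tag{A.13}
$$

**The basic inequality.** Put $w_j=\log(v_j/\widetilde f_j)$ and $\Delta w_j=w_j(t)-w_j(s)$. Double integrals below are with respect to $K_h(s-t)\,ds\,dt$. The function $\widetilde f_j^{1/2}$ is Lipschitz and at least $h$. Together with Lemma 1(b), this gives $|\Delta w_j|\le C$ for $s\in\Omega$ and $|t-s|\le h$.

Multiply (A.7) by $\omega d_j$, integrate, and sum over $j$. Lemma 1(b) gives $\lambda_jd_j\le m_jd_j$ and $u_j(s)v_j(t)/v_j(s)=u_j(t)$. By the identity in (A.12),

$$
\sum_j\int\omega d_j(m_j-\xi_j)\ge\sum_j\pi_j\iint\omega(s)\widetilde f_j(t)\{e^{\Delta w_j+z_j(t)}-1\}.
$$

The exponent is bounded. So for a small constant $\varepsilon>0$, the expression in braces is at least

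$$
\Delta w_j+\varepsilon(\Delta w_j)^2+z_j-2\varepsilon z_j^2.
$$

By (A.12), we may choose $\varepsilon$ so that $2\varepsilon\sum_j\pi_j\widetilde f_jz_j^2\le c_1|\mathbf d|^2/(2G)$. Then (A.13) yields

$$
\frac{c_1}2X^2\le\sum_j(m_j-\pi_j)\int\omega d_j+\int(\omega-\bar\omega)\boldsymbol\pi^{\mathrm T}\mathbf d-\sum_j\int\omega d_j\xi_j-\sum_j\pi_jJ_j,\tag{A.14}
$$

where

$$
J_j=\iint\omega(s)\widetilde f_j(t)\{\Delta w_j+\varepsilon(\Delta w_j)^2\}.
$$

**The first three terms.** Multiplying (A.7) by $\omega u_j$ and integrating gives

$$
m_j\int\omega u_j=\int\bar\omega u_jR_j+\int\omega u_j\xi_j.\tag{A.15}
$$

By (A.12), it follows that $|m_j-\pi_j|\le C(X+Y)$. Since $\int\omega d_j=O(\tau)$, the first term in (A.14) is at most $C\tau(X+Y)$.

The second term is at most $C\tau^2$, by (A.11). Also $\omega\le\bar\omega+H$, so $\int\omega|\mathbf d|^2/G\le X^2+C\tau^2$. By the Cauchy–Schwarz inequality, the third term is at most $C(X+\tau)Y$.

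**The last term.** Drop the index $j$. Write $w=w^{\mathrm c}+w^{\mathrm e}$, where $w^{\mathrm c}$ is $w$ clipped to $[-1,1]$. Let $y=|w^{\mathrm c}|$ on $\Omega_1$ and $y=0$ elsewhere. In both cases of Lemma 1(b), $fy\le2|d|$.

Put $p=\omega(s)\widetilde f(t)$ and $p'=\omega(t)\widetilde f(s)$. For the clipped part,

$$
\iint p\,\Delta w^{\mathrm c}=\int w^{\mathrm c}\{\widetilde f\bar\omega-\omega\,(K_h*\widetilde f)\}\ge-\int\widetilde fH-h^2\int M_fy.
$$

We have $|\Delta w^{\mathrm e}|\le|\Delta w|$, and $\Delta w^{\mathrm e}=0$ unless $y(s)=1$ or $y(t)=1$. Symmetrizing in $s$ and $t$ and completing the square, the rest of $J$ satisfies

$$
\frac12\iint\{(p-p')\Delta w^{\mathrm e}+\varepsilon(p+p')(\Delta w)^2\}\ge-\frac1{4\varepsilon}\iint\frac{(p-p')^2}{p+p'}\,y(s).
$$

The fraction is taken as 0 when $p=p'=0$. It is at most

$$
2(\sqrt p-\sqrt{p'})^2\le4\{\widetilde f(t)^{1/2}-\widetilde f(s)^{1/2}\}^2+4\widetilde f(s)\{\eta(t)-\eta(s)\}^2\le h^2M_f(s)+4\widetilde f(s)H(s).
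$$

Thus $-J\le C\int\widetilde fH+Ch^2\int M_fy$. By (A.9)–(A.11), for every $\delta\in(0,1]$,

$$
-J\le C\delta X^2+C\delta^{-1}\tau^2.
$$

Take $\delta$ small and insert the four bounds in (A.14). We obtain $X^2\le CY^2$. Since $E(Y^2)\le C\tau^2$, the theorem follows from (A.10). ∎

### A.5 Proof of Theorem 3 and Corollary 1

**The densities.** Let $b=An^{-1/(\gamma+1)}$, where the constant $A$ is chosen below. Let $f_2=\dots=f_P$ be a fixed smooth density that is positive exactly on $(0,1)$. Define

$$
\begin{aligned}
\ell&=b^{2/(\beta+2)},&\varphi(s)&=\ell^\beta\sin^2\{(s-1/2)/\ell\},&&\text{if }\beta<10/3,\\
\ell&=b^{1/2},&\varphi(s)&=(s-1/2)^2,&&\text{if }\beta\ge10/3.
\end{aligned}
$$

Let $\chi_0$ be smooth with values in $[0,1]$, supported in $[1/8,7/8]$, and equal to 1 on $[1/4,3/4]$. Let $\chi_1$ be a smooth density supported in $[1/8,1/4]$. Set

$$
f_1=\chi_0\varphi+\left(1-\int\chi_0\varphi\right)\chi_1.
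$$

Then $\mathbf f\in\mathcal F(\beta,L_0)$ for some $L_0(\beta)$ and all large $n$.

Let $\tau$ be the minimum of $f_2$ on $[1/20,19/20]$, and apply Lemma 1 with this $\tau$ and $b$. Fix $h_1\le1/20$ with $h_1^2\le c_0\tau$. We treat three ranges of $h$. The events used depend on neither $h$ nor $\mathbf u$.

**Bandwidths $b\le h\le h_1$.** Work on $\mathcal E$. Identity (A.15) holds with the original $R_1$, and with $\omega$ the indicator of $[1/20,19/20]$. Both $\omega$ and $K_h*\omega$ equal 1 on the support of $f_1$. Also $u_1\le C$, and $|R_1-\pi_1|\le C|\mathbf u-\mathbf f|$ on $\Omega_1$. Therefore $|m_1-\pi_1|\le C(\mathrm{ISE}^{1/2}+Z)$.

Put $V=\log v_1$ and $\Delta V=V(t)-V(s)$, which is bounded for $|t-s|\le h$. By (A.7), for $s\in[1/4,3/4]$,

$$
\int K_h(s-t)(e^{\Delta V}-1)\,dt\le D(s),\qquad\int_{1/4}^{3/4}D^2\le C(\mathrm{ISE}+Z^2),\tag{A.16}
$$

where $D=C\{|m_1-\pi_1|+K_h*|\mathbf u-\mathbf f|+|\xi_1|\}$.

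Let $s_0\in[1/3,2/3]$ be a zero of $\varphi$. Put $I=[s_0-\ell,s_0+\ell]$ and $I'=[s_0-2\ell,s_0+2\ell]$. We claim that

$$
\int_I(u_1-f_1)^2+\int_{I'}D^2\ge c\,b^4\ell^{-3}.\tag{A.17}
$$

We may assume that $\int_{I'}D^2\le b^4\ell^{-3}$, so that $\int_{I'}D\le2h^2/\ell$. We first show that the oscillation of $V$ on $I$ is bounded. For $h\ge\ell$, this follows from Lemma 1(b).

For $h<\ell$, we use a nonlocal form of the logarithmic estimate of Moser (1961). Let $\eta$ be $(1/\ell)$-Lipschitz, equal to 1 on $I$ and to 0 outside $I'$. Multiply the first inequality in (A.16) by $\eta^2$, integrate, and symmetrize. This gives

$$
\iint\{\eta(s)e^{\Delta V/2}-\eta(t)e^{-\Delta V/2}\}^2\le\iint\{\eta(s)-\eta(t)\}^2+2\int_{I'}D\le Ch^2/\ell.
$$

Since $|2\sinh(x/2)|\ge|x|$, we obtain $\iint_{I\times I}(\Delta V)^2\le Ch^2/\ell$.

Divide $I$ into $N\le C\ell/h$ equal pieces with length between $h/6$ and $h/3$. Let $V_k$ be the average of $V$ over the $k$th piece. For $s$ and $t$ in adjacent pieces, $K_h(s-t)\ge c/h$. Hence

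$$
\Big(\sum_k|V_{k+1}-V_k|\Big)^2\le CNh^{-1}\iint_{I\times I}(\Delta V)^2\le C.
$$

Within each piece, the oscillation of $V$ is bounded by Lemma 1(b). So it is bounded on $I$.

It follows that $\max_Iu_1\le C\min_Iu_1$, which is also true if $u_1=0$ on $I$. On the other hand, for both choices of $\varphi$,

$$
f_1(s)\asymp a(s-s_0)^2/\ell^2\quad\text{on }I,\qquad a=b^2/\ell^2.
$$

If $\min_Iu_1$ exceeds a small constant multiple of $a$, then $u_1-f_1\ge ca$ on a fixed fraction of $I$ around $s_0$. Otherwise $f_1-u_1\ge ca$ on the outer half of $I$. In either case $\int_I(u_1-f_1)^2\ge ca^2\ell$, which proves (A.17).

Now sum (A.17) over the zeros in $[1/3,2/3]$. There are at least $c/\ell$ of them if $\beta<10/3$, and one otherwise. Each point lies in at most two of the intervals $I'$. In both cases (A.16) gives

$$
\mathrm{ISE}+Z^2\ge c\,b^\gamma,
$$

where $c$ does not depend on $A$. By Markov's inequality, with probability at least $1-\epsilon/2$,

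$$
Z^2\le\frac C{\epsilon nb}=\frac{Cb^\gamma}{\epsilon A^{\gamma+1}}.
$$

Fix $A$ so large that this is at most $cb^\gamma/2$. Then $\mathrm{ISE}\ge cb^\gamma/2$ throughout this range of $h$. From now on, constants may depend on $A$.

**Bandwidths $h<b$.** By (2) and convexity,

$$
\mathrm{ISE}\ge\int\Big(\widehat p-\sum_jm_jf_j\Big)^2.
$$

Let $\phi_n$ be the empirical characteristic function, and let $B=[1/(2b),1/b]$. On $B$, the Fourier transform of $K_h$ is at least $\cos1$, and that of each $f_j$ is $O(b^2)$. Parseval's identity gives

$$
\mathrm{ISE}\ge c\int_B|\phi_n|^2-Cb^3.
$$

With $k(t)=\int_B\cos(xt)\,dx$,

$$
\int_B|\phi_n|^2=\frac1{2nb}+\frac1{n^2}\sum_{i\ne l}k(S_i-S_l).
$$

We have $E\{k(S_1-S_2)\}=O(b^3)$ and $|E\{k(S_1-S_2)\mid S_1\}|\le Cb$. Also $E\{k^2(S_1-S_2)\}\le C\int k^2\le C/b$. So the off-diagonal term has mean $O(b^3)$ and variance $O\{b^2/n+1/(n^2b)\}$. Because $(nb)^{-1}\asymp b^\gamma$ and $\gamma<3$, this term is $o_p\{(nb)^{-1}\}$. Thus, with probability tending to 1, $\mathrm{ISE}\ge c/(nb)$ for all $h<b$.

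**Bandwidths $h>h_1$.** With probability tending to 1, a fixed positive fraction of the observations lies in $[0,h_1/2]$. Each of them puts kernel mass at least $\int_{1/2}^1K$ on $(-\infty,0)$. Hence

$$
c\le\int_{-\infty}^0\widehat p\le\sum_jm_j\int_0^1(f_j-u_j)\le\mathrm{ISE}^{1/2}.
$$

Since $\operatorname{pr}(\mathcal E)\to1$, the three ranges together prove Theorem 3. Corollary 1 follows from Theorem 3 with $\epsilon=1/2$ and Theorem 2 with $h=n^{-1/(\gamma+1)}$. ∎

## REFERENCES

Abramson, I. S. (1982), "On Bandwidth Variation in Kernel Estimates—A Square Root Law," *The Annals of Statistics*, 10, 1217–1223.

Benaglia, T., Chauveau, D., and Hunter, D. R. (2009), "An EM-Like Algorithm for Semi- and Nonparametric Estimation in Multivariate Mixtures," *Journal of Computational and Graphical Statistics*, 18, 505–526.

Brezis, H., and Oswald, L. (1986), "Remarks on Sublinear Elliptic Equations," *Nonlinear Analysis*, 10, 55–64.

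Bürger, R. (2014), "A Survey of Migration-Selection Models in Population Genetics," *Discrete and Continuous Dynamical Systems, Ser. B*, 19, 883–959.

Crucinio, F. R., Doucet, A., and Johansen, A. M. (2023), "A Particle Method for Solving Fredholm Equations of the First Kind," *Journal of the American Statistical Association*, 118, 937–947.

Du Roy de Chaumaray, M., Levine, M., and Marbac, M. (2025), "Rates of Convergence of Maximum Smoothed Log-Likelihood Estimators for Semi-Parametric Multivariate Mixtures," arXiv:2511.04226.

Fan, C.-P. S., Stafford, J., and Brown, P. E. (2011), "Local-EM and the EMS Algorithm," *Journal of Computational and Graphical Statistics*, 20, 750–766.

Fefferman, C., and Phong, D. H. (1978), "On Positivity of Pseudo-Differential Operators," *Proceedings of the National Academy of Sciences*, 75, 4673–4674.

Gajek, L. (1986), "On Improving Density Estimators Which Are Not Bona Fide Functions," *The Annals of Statistics*, 14, 1612–1618.

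Glad, I. K., Hjort, N. L., and Ushakov, N. G. (2003), "Correction of Density Estimators That Are Not Densities," *Scandinavian Journal of Statistics*, 30, 415–427.

Glaeser, G. (1963), "Racine Carrée d'une Fonction Différentiable," *Annales de l'Institut Fourier*, 13, 203–210.

Lemmens, B., and Nussbaum, R. (2012), *Nonlinear Perron–Frobenius Theory*, Cambridge: Cambridge University Press.

Levine, M., Hunter, D. R., and Chauveau, D. (2011), "Maximum Smoothed Likelihood for Multivariate Mixtures," *Biometrika*, 98, 403–416.

Ma, Y., Hart, J. D., and Carroll, R. J. (2011), "Density Estimation in Several Populations With Uncertain Population Membership," *Journal of the American Statistical Association*, 106, 1180–1192.

Maiboroda, R., and Sugakova, O. (2012), "Statistics of Mixtures With Varying Concentrations With Application to DNA Microarray Data Analysis," *Journal of Nonparametric Statistics*, 24, 201–215.

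Moser, J. (1961), "On Harnack's Theorem for Elliptic Differential Equations," *Communications on Pure and Applied Mathematics*, 14, 577–591.

Robin, S., Bar-Hen, A., Daudin, J.-J., and Pierre, L. (2007), "A Semi-Parametric Approach for Mixture Models: Application to Local False Discovery Rate Estimation," *Computational Statistics and Data Analysis*, 51, 5483–5493.

Silverman, B. W., Jones, M. C., Wilson, J. D., and Nychka, D. W. (1990), "A Smoothed EM Approach to Indirect Estimation Problems, With Particular Reference to Stereology and Emission Tomography," *Journal of the Royal Statistical Society, Ser. B*, 52, 271–324.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Yu, T., Li, P., and Qin, J. (2014), "Maximum Smoothed Likelihood Component Density Estimation in Mixture Models With Known Mixing Proportions," arXiv:1407.3152.
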